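# The price of partial observations in ergodic control with small observation noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

A stable nondegenerate controlled diffusion in $\mathbb R^d$, with smooth bounded coefficients, is observed through $r$ sensors in white noise of amplitude $\varepsilon$. Put $n_0=r$, $n_{j+1}=r+n_j(n_j+1)/2$, and let $\kappa$ be the first index with $n_\kappa\ge d$. Suppose that the control is additive and acts in all directions, the control cost is quadratic and the state cost is coercive. We show that, for small $\varepsilon$, the optimal ergodic cost exceeds its value under complete observations by at least a constant times $\varepsilon^{2^{-\kappa}}$, whatever the sensors and the diffusion matrix. An explicit strict sense control attains this order on a nonempty class of models that is stable under small rapidly decreasing perturbations. For a Baire generic choice of sensors and diffusion matrix, the best achievable error in tracking the state is of order $\varepsilon^{2^{-\kappa-1}}$ in probability. For every such diffusion, a single generic sensor makes the excess cost tend to zero.

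## 1. Introduction

Borkar (2003) formulated a martingale dynamic programming principle for the ergodic control of a nondegenerate diffusion observed in white noise. See also Borkar and Budhiraja (2004), the correction of the finite state argument in Borkar (2007), and Demirci et al. (2024) for recent work. Such a principle characterizes the optimal cost through functions on a space of measures. It does not tell us how much of that cost is due to the missing information. This article addresses that question for smooth data and small observation noise, the main case being that of fewer sensors than state variables.

For a linear system with nondegenerate state noise, the filtering error can vanish with the observation noise only if $r\ge d$ (Kwakernaak and Sivan, 1972). Nonlinear systems behave differently. The path of $h(X)$ determines its own quadratic covariations, whose densities are new functions of the state. These have covariations in turn, and $j$ such steps produce $n_j$ functions. We prove that the functions of step $j$ can be tracked with mean square error of order $\varepsilon^{2^{-j}}$. We also prove that no estimator, under any control, does better in a direction which the earlier steps do not see.

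For fully actuated problems with quadratic control cost and coercive state cost, this determines the smallest possible order of the excess cost (Theorem 5.1). With one sensor the answer is as follows.

| $d$ | 1 | 2 | 3–4 | 5–11 | 12–67 | 68–2279 |
|---|---|---|---|---|---|---|
| order | $\varepsilon$ | $\varepsilon^{1/2}$ | $\varepsilon^{1/4}$ | $\varepsilon^{1/8}$ | $\varepsilon^{1/16}$ | $\varepsilon^{1/32}$ |

For fixed $r$ the exponent is comparable to $1/\log d$. The lower bound holds for all smooth sensors and diffusion matrices. The matching upper bound on the cost needs a global embedding condition, which we show can be met for every $d$ and $r$. For generic models we obtain the exact order of the tracking error in probability, and convergence of the cost (Theorem 6.1).

Filtering with small observation noise and an injective sensor, our step $0$, goes back to Picard (1986) and earlier work. The closest predecessor is Picard (1993), who used the quadratic variation of $h(X)$ to filter uncontrolled diffusions with noninjective sensors. That is our step $1$. The question of when the filtering error vanishes was studied by Zeitouni and Dembo (1988) and van Handel (2009). In high frequency statistics, steps $1$ and $2$ correspond to estimating a volatility from noisy data (Gloter and Jacod, 2001) and a volatility of volatility (Vetter, 2015; Li et al., 2022). Bozkurt et al. (2026) bound the loss of certainty equivalent policies in terms of the estimation error. To our knowledge, the two-sided bounds at an arbitrary step, the dimension count and their consequences for ergodic control are new.

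Section 2 sets up the problem. Section 3 proves the upper bounds with a sequence of embedded discrete time estimators, each using the autocovariance correction of Zhou (1996). Section 4 proves the lower bound. Like Borkar (2003), it compares two copies of the state under a common control, but here the copies also share the observations. Section 5 carries out the dimension count, and Section 6 treats generic models. No dynamic programming principle for the partially observed problem is used.

## 2. The control problem

Write $\langle x\rangle=(1+|x|^2)^{1/2}$, and let $C_b^\infty$ denote the smooth functions that are bounded together with each of their derivatives. The state $X(\cdot)$ in $\mathbb R^d$ and the observation $Y(\cdot)$ in $\mathbb R^r$ satisfy

$$dX=m(X,Z)\,dt+\sigma(X)\,dB,\tag{1}$$

$$dY=h(X)\,dt+\varepsilon\,dW,\tag{2}$$

where the control $Z(\cdot)$ takes values in a compact metric space $U$. The running cost is $k(x,u)$. We assume throughout:

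- **(A1)** The $d\times d$ matrix $\sigma$ and the sensor $h$ are in $C_b^\infty$, and $a=\sigma\sigma^T$ is uniformly positive definite. The drift $m$ is bounded and continuous, with bounded continuous first and second derivatives in $x$.
- **(A2)** The cost $k\ge0$ is continuous. For some $N$, $k(x,u)\le C\langle x\rangle^N$ and $|k(x,u)-k(y,u)|\le C(\langle x\rangle+\langle y\rangle)^N|x-y|$.
- **(A3)** Outside some ball, $x\cdot m(x,u)\le-c|x|$ for all $u$. The law of $X(0)$ is fixed and has some finite exponential moment.

Positive constants $c,C$ never depend on $\varepsilon$, on time or on the control, and $\varepsilon$ is always taken sufficiently small. The exponent $N$ may change from line to line.

We use the wide sense admissible controls of Fleming and Pardoux (1982). Under a reference probability $P_0$, the process $Y/\varepsilon$ is a Brownian motion for a filtration $\{\mathscr Y_t\}$, and $Z$ is progressively measurable for this filtration. The initial state $X(0)$, the Brownian motion $B$ and $\mathscr Y_\infty$ are independent. Let $X$ solve (1), and let $\mathscr F_t$ be generated by $\mathscr Y_t$, $X(0)$ and $B(s)$, $s\le t$. The probability $P$ is given on $\mathscr F_t$ by the density

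$$\Lambda(t)=\exp\Big(\varepsilon^{-2}\int_0^th(X)\cdot dY-\tfrac12\varepsilon^{-2}\int_0^t|h(X)|^2ds\Big).\tag{3}$$

Under $P$, (2) holds with $B,W$ independent $\{\mathscr F_t\}$-Brownian motions. The control is strict sense if it is adapted to $Y$. We denote by $\gamma_\varepsilon$ the infimum of

$$\limsup_{T\to\infty}\frac1T\int_0^TE[k(X(t),Z(t))]\,dt\tag{4}$$

over all wide sense admissible controls.

The two-sided bounds on the cost concern the following regulator problem. This condition is assumed only where stated.

- **(R)** $U\subset\mathbb R^q$ is convex with $0$ in its interior, $m(x,u)=b(x)+Gu$ for a constant matrix $G$, and $k(x,u)=k_0(x)+\frac12|u|^2$.

**Lemma 2.1.** *Uniformly in $\varepsilon$ and the control:*

*(a) $\sup_{t\ge0}E|X(t)|^p<\infty$ for each $p$;*

*(b) $\inf_{t\ge1}P(X(t)\in K)>0$ for each ball $K$;*

*(c) $P(X(t)\in A)\le C\,\mathrm{Leb}(A)^{1/2}$ for $t\ge1$ and Borel sets $A$.*

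**Proof.** Let $\mathscr L_u$ be the generator of (1). For small $\theta>0$, the function $\mathscr V=e^{\theta\langle x\rangle}$ satisfies $\mathscr L_u\mathscr V\le C-c\mathscr V$ and $E\mathscr V(X(0))<\infty$. This gives (a).

Let $Q$ be obtained from $P$ by removing the drift of (1) on $[t-1,t]$ with Girsanov's theorem. Since $\sigma^{-1}m$ is bounded, the Cauchy–Schwarz inequality gives $P(\cdot)\le CQ(\cdot)^{1/2}$ and $Q(\cdot)\le CP(\cdot)^{1/2}$ on $\mathscr F_t$. Under $Q$, the conditional density of $X(t)$ given $\mathscr F_{t-1}$ has Gaussian upper and lower bounds (Aronson, 1967). Together with (a), these give (b) and (c). □

We need a standard fact about complete observations (Arapostathis et al., 2012, Section 3.7). Suppose that $\mathscr L_u\mathscr V\le C-g$, where $\mathscr V\in C^2$ and $g$ are nonnegative and tend to infinity, and that $\sup_uk(\cdot,u)=o(g)$. Then

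$$\min_{u\in U}\,[\mathscr L_u\phi(x)+k(x,u)]=\gamma_0\tag{5}$$

has a solution $\phi\in C^2$ with $|\phi|\le C(1+\mathscr V)$, where $\gamma_0$ is the optimal ergodic cost under complete observations.

By (A2) and (A3), this applies with $\mathscr V=\langle x\rangle^{N+2}$. Interior $W^{2,p}$ estimates on unit balls, followed by Schauder estimates, show that $\nabla\phi$ and $D^2\phi$ also grow at most polynomially. Let $v(x)$ be a Borel minimizer in (5), and put

$$R(x,u)=\mathscr L_u\phi(x)+k(x,u)-\gamma_0\ge0 .$$

**Lemma 2.2.** *The cost (4) equals*

$$\gamma_0+\limsup_{T\to\infty}\frac1T\int_0^TE[R(X(t),Z(t))]\,dt.\tag{6}$$

*Moreover,*

$$R(x,v(y))\le C(\langle x\rangle+\langle y\rangle)^N|x-y|.\tag{7}$$

*Under (R),*

$$R(x,v(y))\le C(\langle x\rangle+\langle y\rangle)^N|x-y|^2,\qquad R(x,u)\ge\tfrac12|u-v(x)|^2.\tag{8}$$

**Proof.** Itô's formula for $\phi(X)$ and Lemma 2.1(a) give (6).

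The function $R$ equals $k+m\cdot\nabla\phi$ minus its minimum over $u$. It is therefore locally Lipschitz in $x$ with a polynomially growing constant. As $R(y,v(y))=0$, (7) follows.

Under (R), $v$ is the projection of $-G^T\nabla\phi$ on $U$. Hence

$$R(x,v(y))+R(y,v(x))=(\nabla\phi(x)-\nabla\phi(y))\cdot G(v(y)-v(x))\le C|\nabla\phi(x)-\nabla\phi(y)|^2 .$$

This gives the first bound in (8). The second is the strong convexity of $R(x,\cdot)$. □

We now define the functions that the observations reveal. Let

$$\Gamma(f,g)=\nabla f^Ta\,\nabla g,$$

so that $f(X)$ and $g(X)$ have covariation $\int\Gamma(f,g)(X)\,dt$. Let $H_0=(h_1,\dots,h_r)$. Let $H_{j+1}$ be the list consisting of $H_0$ and of $\Gamma(f,g)$ for all unordered pairs of entries of $H_j$, with $f=g$ allowed. Let $H_{-1}$ be the empty list.

By induction, $H_j$ is a sublist of $H_{j+1}$. We regard $H_j$ as a $C_b^\infty$ map from $\mathbb R^d$ to $\mathbb R^{n_j}$, where

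$$n_0=r,\qquad n_{j+1}=r+\tfrac12n_j(n_j+1).$$

It depends only on $(a,h)$. Finally, put

$$\kappa=\min\{j\ge0:n_j\ge d\},\qquad\delta_j=\varepsilon^{2^{-j}}.$$

Since $\delta_{i+1}^2=\delta_i$,

$$\delta_i\delta_{i+1}\cdots\delta_j=\delta_i^2/\delta_j,\qquad i\le j.\tag{9}$$

## 3. The embedded estimators

In this section, $O(\eta)$ denotes a random variable whose $L^p$ norm is at most $C_p\eta$ for every $p<\infty$. For $f\in C_b^\infty$ and $s\le t\le s+1$, Itô's formula gives

$$f(X(t))-f(X(s))=O(\sqrt{t-s}),\qquad E[f(X(t))-f(X(s))\mid\mathscr F_s]=O(t-s).\tag{10}$$

Say that $f$ is *tracked at scale* $\delta=\delta(\varepsilon)$ if there is a continuous functional $\hat f(t)$ of the path of $Y$ on $[t-\delta,t]$, the same for all controls, whose error $e(t)=\hat f(t)-f(X(t))$ satisfies

$$e(t)=O(\delta^{1/2}),\qquad E[e(t)\mid\mathscr F_{t-\delta}]=O(\delta),\qquad t\ge\delta.\tag{11}$$

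A function tracked at one scale is tracked at every larger scale. The second condition in (11) is what allows us to iterate without loss.

**Lemma 3.1.** *Every entry of $H_j$ is tracked at scale $\delta_j$.*

**Proof.** For $j=0$, take $\hat h(t)=(Y(t)-Y(t-\varepsilon))/\varepsilon$. Its error is

$$\frac1\varepsilon\int_{t-\varepsilon}^t\big(h(X(s))-h(X(t))\big)\,ds+W(t)-W(t-\varepsilon),$$

and (11) follows from (10).

It remains to show that if $f$ and $g$ are tracked at scale $\delta$, then $\Gamma(f,g)$ is tracked at scale $\delta'=\delta^{1/2}$. Let $n=\lfloor\delta'/\delta\rfloor-2$, which is comparable to $1/\delta'$, and let $t_i=t-(n+1-i)\delta$ for $0\le i\le n+1$. Write $f_i=f(X(t_i))$, $\hat f_i=\hat f(t_i)$ and $\Delta f_i=f_i-f_{i-1}$, and similarly for the other sequences. Define

$$\hat\Gamma(t)=\frac1{n\delta}\sum_{i=1}^n\big(\Delta\hat f_i\,\Delta\hat g_i+\Delta\hat f_i\,\Delta\hat g_{i+1}+\Delta\hat f_{i+1}\,\Delta\hat g_i\big).\tag{12}$$

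This uses $Y$ only on $[t-\delta',t]$.

Let $e_i,e_i'$ be the errors of $\hat f_i,\hat g_i$, and put $\alpha_i=\Delta f_i+e_i$ and $\alpha_i'=\Delta g_i+e_i'$. Each of $e_i,e_i',\alpha_i,\alpha_i'$ is $\mathscr F_{t_i}$-measurable, is $O(\delta^{1/2})$, and has conditional mean $O(\delta)$ given $\mathscr F_{t_i-\delta}$.

Substitute $\Delta\hat f_i=\alpha_i-e_{i-1}$ and $\Delta\hat g_i=\alpha_i'-e_{i-1}'$ in the $i$th summand of (12). The products of two factors with equal indices add up to

$$\alpha_i\alpha_i'+e_{i-1}e_{i-1}'-\alpha_ie_i'-e_i\alpha_i'=\Delta f_i\,\Delta g_i+(e_{i-1}e_{i-1}'-e_ie_i').$$

The last bracket telescopes, and its sum over $i$ is $O(\delta)$.

There remain eight products of two factors with different indices. Let $l\ge1$ be the larger index in such a product. Conditioning on $\mathscr F_{t_{l-1}}$ writes the product as a martingale difference of size $O(\delta)$ plus a term $O(\delta^{3/2})$. By Itô's product rule, the same decomposition holds for

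$$\Delta f_i\,\Delta g_i-\int_{t_{i-1}}^{t_i}\Gamma(f,g)(X(s))\,ds .$$

We apply Burkholder's inequality to each of these nine martingales and obtain

$$\hat\Gamma(t)=\frac1{n\delta}\int_{t_0}^{t_n}\Gamma(f,g)(X(s))\,ds+M+O(\delta^{1/2}+n^{-1}),$$

where $M=O(n^{-1/2})$ and $E[M\mid\mathscr F_{t_0}]=0$. Thus $M=O(\sqrt{\delta'})$, and the last term is $O(\delta')$.

By (10), the first term differs from $\Gamma(f,g)(X(t))$ by $O(\sqrt{\delta'})$, and this difference has conditional mean $O(\delta')$ given $\mathscr F_{t-\delta'}$. This proves (11) at scale $\delta'$. □

We use two conditions to recover the state from these estimates. Call $H_j$ *tame* if, for some $c$ and $N$,

$$|H_j(x)-H_j(y)|\ge c\langle x\rangle^{-N}\min(1,|x-y|),\qquad x,y\in\mathbb R^d.\tag{13}$$

Put $J=\max(j,d)$. Call a point $x$ *$j$-regular* if $DH_j(x)$ is injective and $H_J(y)\ne H_J(x)$ for all $y\ne x$.

Let $\hat H_i(t)$ be the estimate of $H_i(X(t))$ from Lemma 3.1. For $t\ge1$, let $\hat X(t)$ be a Borel selection of a minimizer of the continuous coercive function

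$$\Phi_t(y)=|y|+\sum_{i=0}^J\delta_i^{-1/2}\,|\hat H_i(t)-H_i(y)|.$$

The control we propose is

$$Z(t)=v(\hat X(t)),\qquad t\ge1,\tag{14}$$

with a constant value before time $1$. It is strict sense admissible.

**Theorem 3.1.** *(i) Suppose that $H_j$ is tame. Then $\hat X(t)-X(t)=O(\delta_j^{1/2})$ under every control. The cost of (14) is at most $\gamma_0+C\delta_j^{1/2}$. Under (R) it is at most $\gamma_0+C\delta_j$.*

*(ii) Suppose that Lebesgue almost every point is $j$-regular. Then*

$$\lim_{M\to\infty}\ \limsup_{\varepsilon\to0}\ \sup_{Z,\ t\ge1}P\big(|\hat X(t)-X(t)|>M\delta_j^{1/2}\big)=0,\tag{15}$$

*and the cost of (14) tends to $\gamma_0$ as $\varepsilon\to0$.*

**Proof.** We omit $t$. By Lemmas 2.1 and 3.1, $\Xi=\Phi(X)$ is $O(1)$. Since $\Phi(\hat X)\le\Xi$,

$$|X|\le\Xi,\qquad|\hat X|\le\Xi,\qquad|H_i(\hat X)-H_i(X)|\le2\Xi\,\delta_i^{1/2}\quad(i\le J).\tag{16}$$

In case (i), (13) and (16) give $|\hat X-X|\le C(1+\Xi)^{N+2}\delta_j^{1/2}$. The bounds on the cost follow from (6)–(8).

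In case (ii), fix $\rho>0$. Let $A_n$ be the set of $x$ with $|x|\le\rho$ such that, for all $|y|\le\rho$,

$$|H_J(y)-H_J(x)|<1/n\quad\Longrightarrow\quad|y-x|\le n\,|H_j(y)-H_j(x)|.$$

These closed sets increase with $n$. Each $j$-regular point of the ball belongs to one of them, by the injectivity of $DH_j(x)$ for $y$ near $x$ and by compactness for the other $y$.

If $\Xi\le\rho$, $X\in A_n$ and $\varepsilon$ is small, then (16) gives $|\hat X-X|\le2n\rho\,\delta_j^{1/2}$. By Lemma 2.1(c), the remaining event has probability at most

$$C/\rho+C\,\mathrm{Leb}(\{|x|\le\rho\}\setminus A_n)^{1/2}.$$

Letting $n$ and then $\rho$ tend to infinity proves (15). By (7), (15) and (16), $R(X,v(\hat X))$ tends to zero in probability and is bounded in $L^2$, uniformly in $t\ge1$. The last claim follows from (6). □

## 4. The lower bound

We shall displace the state while keeping the observations and the control fixed. If a unit displacement changes the likelihood little, the controller cannot locate the state accurately. The first lemma makes this precise. It combines the integration by parts of Bismut (1981) with the Cramér–Rao argument of Bobrovsky and Zakai (1976). We write $D_V$ for the derivative in the direction $V$.

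**Lemma 4.1.** *Let $w$ be $\{\mathscr F_s\}$-progressive with $E\int_0^t|w|^2ds<\infty$, and let*

$$dV=D_xm(X,Z)V\,ds+(D_V\sigma)(X)\,dB+\sigma(X)w\,ds,\qquad V(0)=0.\tag{17}$$

*Let $\psi$ be a $\mathscr Y_t$-measurable random $C^1$ function on $\mathbb R^d$, with $\psi$ and $\nabla\psi$ bounded by constants. Then*

$$\big|E[\nabla\psi(X(t))\cdot V(t)]\big|\le\|\psi\|_\infty\Big(E\int_0^t\big(|w|^2+\varepsilon^{-2}|Dh(X)V|^2\big)\,ds\Big)^{1/2}.\tag{18}$$

**Proof.** Both sides are continuous in $w\in L^2(P\otimes ds)$, so we may take $w$ bounded. Put

$$B^\lambda=B+\lambda\int_0^\cdot w\,ds,\qquad M^\lambda=\exp\Big(-\lambda\int_0^tw\cdot dB-\tfrac12\lambda^2\int_0^t|w|^2ds\Big).$$

Let $X^\lambda$ solve (1) with $B^\lambda$ in place of $B$, and with the same $X(0)$ and $Z$. Let $\Lambda^\lambda$ be (3) computed from $X^\lambda$ and the same $Y$.

Under $P_0$, $B$ is a Brownian motion for the filtration $\{\mathscr F_s\vee\mathscr Y_\infty\}$. Under $M^\lambda P_0$, therefore, $B^\lambda$ is a Brownian motion on $[0,t]$ independent of $\sigma(X(0))\vee\mathscr Y_\infty$, and the measure is unchanged on this $\sigma$-field. By strong uniqueness for (1),

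$$E_0[M^\lambda\Lambda^\lambda\psi(X^\lambda(t))]$$

does not depend on $\lambda$.

The coefficients of the equation for $X^\lambda$ have bounded first and second derivatives in $(x,\lambda)$ for $|\lambda|\le1$. So $X^\lambda$ is differentiable at $\lambda=0$ in every $L^p(P_0)$, uniformly on $[0,t]$, with derivative $V$. As $w$ and $h$ are bounded, $M^\lambda$ and $\Lambda^\lambda$ are also differentiable in every $L^p(P_0)$. Differentiating at $0$ and using (2), we get

$$E[\nabla\psi(X(t))\cdot V(t)]=E\Big[\psi(X(t))\Big(\int_0^tw\cdot dB-\varepsilon^{-1}\int_0^tDh(X)V\cdot dW\Big)\Big].$$

The Itô isometry gives (18). □

Fix $j\ge0$. Call $x_0$ a *point of constant rank* if each of $DH_0,\dots,DH_{j-1}$ has constant rank near $x_0$. Ranks are lower semicontinuous, so these points form an open dense set.

At such a point, select entries of $H_0$ whose gradients form a basis for the span of the gradients of $H_0$. Extend this selection successively within $H_1,\dots,H_{j-1}$. Then complete it to a system of smooth coordinates $y=(y_1,\dots,y_d)$, ranging over a small cube. The *level* $\ell(p)$ of $y_p$ is the step at which it was selected, and the completing coordinates have level $j$. The coordinates are numbered in order of nondecreasing level.

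**Lemma 4.2.** *Near $x_0$, $h$ depends only on the coordinates of level $0$. After a change of $\sigma$ and $B$ which preserves $(X,Y,Z)$ and all our assumptions, row $p$ of $L=(Dy)\sigma$ depends, near $x_0$, only on the coordinates of level at most $\ell(p)+1$.*

**Proof.** For $i<j$, the differential of any entry of $H_i$ is a combination of the $dy_p$ with $\ell(p)\le i$. That entry therefore depends only on these coordinates. For $i\ge j$ the same conclusion is trivial. Taking $i=0$ gives the first claim.

If $\ell(p),\ell(q)\le i<j$, then $\Gamma(y_p,y_q)$ is an entry of $H_{i+1}$. Hence the leading $p\times p$ block of the matrix $(Dy)a(Dy)^T$ depends only on the coordinates of level at most $\ell(p)+1$. So does row $p$ of its lower triangular Cholesky factor $L$.

The matrix $O=\sigma^{-1}(Dy)^{-1}L$ is orthogonal. We extend it to $\mathbb R^d$ by composing it with a smooth map into the chart which is the identity near $x_0$ and constant outside a compact set. Now replace $\sigma$ by $\sigma O$ and $B$ by $\int O(X)^TdB$. This leaves (1) and $a$ unchanged. By Lévy's theorem, the new $B$ is a $P_0$-Brownian motion for $\{\mathscr F_s\vee\mathscr Y_\infty\}$, so the required independence is preserved. □

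Let $K\subset K_1\subset K_2$ be closed balls about $x_0$, of distinct radii, inside the neighbourhood given by Lemma 4.2. Suppose that $\ell(d)=j$, and let $\mathsf e$ be the vector field $\partial/\partial y_d$.

The next lemma is the main step. It produces the displacement $\mathsf e$ in time $\delta_j$, while damping the displacement of each lower level $i$ at rate $1/\delta_i$.

**Lemma 4.3.** *For each $t\ge1$ there are a process $w$ and an event $A\subset\{X(t)\in K_2\}$ such that $P(\{X(t)\in K\}\setminus A)\le C\delta_j$, and the solution of (17) satisfies*

$$E\int_0^t\big(|w|^2+\varepsilon^{-2}|Dh(X)V|^2\big)\,ds\le\frac C{\delta_j},\qquad E\big|V(t)-I_A\,\mathsf e(X(t))\big|^2\le C\delta_j.\tag{19}$$

**Proof.** Let $t_0=t-\delta_j$. If $X(t_0)\in K_1$, let $\tau$ be the smaller of $t$ and the first time after $t_0$ at which $X$ hits $\partial K_2$. Otherwise let $\tau=t_0$. Put $A=\{\tau=t\}$.

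On each of the events $\{t_0<\tau<t\}$ and $\{X(t)\in K\}\setminus A$, the state travels a fixed distance in time $\delta_j$. Their probabilities are therefore at most $C_n\delta_j^n$ for every $n$.

We take $w=0$ outside $[t_0,\tau]$. On this interval, Itô's formula shows that $\xi=Dy(X)V$ satisfies (17) written in the coordinates $y$:

$$d\xi=(D\tilde m)\xi\,ds+(D_\xi L)\,dB+Lw\,ds,$$

where $\tilde m_p=\mathscr L_Zy_p$. Define

$$\beta_p=-\frac{\xi_p}{\delta_{\ell(p)}}\ \text{ if }\ell(p)<j,\qquad\beta_d=\frac1{\delta_j},\qquad\beta_p=0\ \text{ otherwise},$$

and choose $w=L^{-1}(\beta-(D\tilde m)\xi)$. This is well defined, since $\xi$ is then the solution of the linear equation

$$d\xi=\beta\,ds+(D_\xi L)\,dB,\qquad\xi(t_0)=0.\tag{20}$$

By Lemma 4.2,

$$|\text{row }p\text{ of }D_\xi L|^2\le C\sum_{\ell(q)\le\ell(p)+1}\xi_q^2.\tag{21}$$

Since $\xi\cdot\beta\le|\xi|/\delta_j$, the drift of $|\xi|^4$ is at most $C(1+|\xi|^4)/\delta_j$. Gronwall's lemma on an interval of length $\delta_j$ gives

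$$\sup_{t_0\le s\le t}E|\xi(s\wedge\tau)|^4\le C.\tag{22}$$

Put

$$S_i=E\int_{t_0}^\tau\sum_{\ell(p)\le i}\xi_p^2\,ds .$$

By (22), $S_j\le C\delta_j$. If $\ell(p)=i<j$, then Itô's formula, (20) and (21) give

$$E[\xi_p(\tau)^2]+\frac2{\delta_i}E\int_{t_0}^\tau\xi_p^2\,ds\le CS_{i+1}.\tag{23}$$

Both $\delta_i$ and $S_i$ increase with $i$. Summing the resulting bounds over $\ell(p)\le i$ therefore yields $S_i\le C\delta_iS_{i+1}$. By (9),

$$S_i\le C\delta_i\cdots\delta_j=C\delta_i^2/\delta_j,\qquad0\le i\le j.$$

Since $\delta_0=\varepsilon$ and $h$ depends only on the coordinates of level $0$, it follows that

$$E\int_{t_0}^\tau\big(|w|^2+\varepsilon^{-2}|Dh(X)V|^2\big)\,ds\le C\Big(\frac1{\delta_j}+\sum_{i\le j}\frac{S_i}{\delta_i^2}\Big)\le\frac C{\delta_j}.$$

After $\tau$, $V$ solves a homogeneous linear equation with bounded coefficients, and $V\equiv0$ if $\tau=t_0$. By (22) and the Cauchy–Schwarz inequality,

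$$E\Big[I_{A^c}\sup_{\tau\le s\le t}|V(s)|^2\Big]\le C\,P(t_0<\tau<t)^{1/2}\le C\varepsilon^2.\tag{24}$$

This completes the proof of the first bound in (19).

For the second bound, (23) gives $E[\xi_p(\tau)^2]\le C\delta_j$ when $\ell(p)<j$. When $\ell(p)=j$, the martingale part of $\xi_p(\tau)$ has variance at most $CS_j\le C\delta_j$. On $A$, its drift part equals $1$ for $p=d$ and $0$ otherwise. Combining these facts with (24) proves the second bound. □

**Theorem 4.1.** *Let $x_0$ be a point of constant rank. Let $g$ be $C^1$ near $x_0$, with $\nabla g(x_0)$ outside the span of the gradients at $x_0$ of the entries of $H_{j-1}$. Then there is a ball $K$ about $x_0$ such that*

$$P\big(X(t)\in K,\ |g(X(t))-\hat g|\le\eta\,\delta_j^{1/2}\big)\le C(\eta+\delta_j^{1/2})\tag{25}$$

*for all $\eta>0$, all $t\ge1$, all wide sense admissible controls and all $\mathscr Y_t$-measurable $\hat g$. Consequently,*

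$$P\big(X(t)\in K,\ |g(X(t))-\hat g|>c\,\delta_j^{1/2}\big)\ge c.\tag{26}$$

**Proof.** Some partial derivative of $g$ with respect to a coordinate of level $j$ is nonzero at $x_0$. Before applying Lemma 4.2, we renumber these coordinates and change a sign if necessary, so that $\mathsf e\cdot\nabla g\ge c$ on a sufficiently small $K_2$. We extend $g$ from $K_2$ to a $C^1$ function with bounded gradient.

Put $\rho=\eta\,\delta_j^{1/2}$ and $\psi(x)=\arctan((g(x)-\hat g)/\rho)$. Then $\nabla\psi(X(t))=\rho^{-1}\theta\,\nabla g(X(t))$, where $0<\theta\le1$, and $\theta\ge\frac12$ when $|g(X(t))-\hat g|\le\rho$. Lemmas 4.1 and 4.3 give

$$c\,E[\theta I_A]-C\delta_j^{1/2}\le E[\theta\,\nabla g(X(t))\cdot V(t)]\le C\rho\,\delta_j^{-1/2}=C\eta.$$

Since $P(\{X(t)\in K\}\setminus A)\le C\delta_j$, this proves (25). For small $\eta$, (26) follows from (25) and Lemma 2.1(b). □

**Corollary 4.1.** *Assume (R). Suppose that $v$ is $C^1$ on a nonempty open set, at each point of which $\ker DH_{j-1}\not\subset\ker Dv$. Then $\gamma_\varepsilon-\gamma_0\ge c\,\delta_j$.*

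**Proof.** Choose a point of constant rank in this set. Some component $g$ of $v$ satisfies the hypothesis of Theorem 4.1 there. Take for $\hat g$ the corresponding component of $Z(t)$. By (8) and (26), $E[R(X(t),Z(t))]\ge c\,\delta_j$ for all $t\ge1$. Now use (6). □

## 5. The dimension count

Call the regulator problem (R) *fully actuated and coercive* if $G$ has rank $d$ and $k_0(x)\to\infty$ as $|x|\to\infty$. In this case the optimal feedback depends on every direction of the state somewhere.

**Lemma 5.1.** *If the problem is fully actuated and coercive, then $v$ is $C^1$ with injective derivative on some nonempty open set.*

**Proof.** Choose a closed ball $D$ outside which $k_0\ge\gamma_0+1$. Start the completely observed system at $x\notin D$ under the feedback $v$, and let $\tau$ be its hitting time of $D$. By (5),

$$\phi(x)\ge E[\phi(X(\tau\wedge t))]+E[\tau\wedge t].$$

As in Lemma 2.1(a), $\phi(X(t))$ is bounded in $L^2$. Letting $t\to\infty$, we first get $E\tau<\infty$ and then $\phi(x)\ge\min_D\phi+E\tau$. The coefficients are bounded, so $E\tau\to\infty$ as $|x|\to\infty$. Hence $\phi(x)\to\infty$.

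Take a ball about $0$ on whose boundary $\phi>\phi(0)$. For all small $z$, the function $\phi(x)-z\cdot x$ has an interior minimum on this ball. Thus the range of $\nabla\phi$ contains a neighbourhood of $0$.

By Sard's theorem, this range contains a regular value $z$ with $-G^Tz$ in the interior of $U$. Near a preimage of $z$ we have $v=-G^T\nabla\phi$, and $Dv=-G^TD^2\phi$ is injective. □

We next show that none of the $n_j$ functions need be wasted.

**Lemma 5.2.** *For every $d$ and $r$ there is a pair $(a,h)$ satisfying (A1) for which $H_\kappa$ is tame. If $H_j$ satisfies (13), it remains tame under every smooth perturbation of $(a,h)$ whose derivatives of orders $0,\dots,j+1$ are bounded by a sufficiently small multiple of $\langle x\rangle^{-N}$.*

**Proof.** Let $h_i(x)=\arctan x_i$ for $i\le\min(r,d)$, and let any other components of $h$ vanish. Number the pairs $1\le p\le q$ by

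$$l(p,q)=r+\tfrac12q(q-1)+p .$$

This is a bijection onto $\{r+1,r+2,\dots\}$. It satisfies $l(p,q)>q$, and $l(p,q)\le n_{i+1}$ exactly when $q\le n_i$.

Let $a=I+a'/(2d)$, where $a'$ is the symmetric matrix with entries, for $p\le q$,

$$a'_{pq}(x)=\arctan x_{l(p,q)}\ \text{ if }l(p,q)\le d,\qquad a'_{pq}=0\ \text{ otherwise}.$$

Then $a\ge(1-\pi/4)I$, and we may take $\sigma=a^{1/2}$. Define $f_1,\dots,f_d$ by $f_i=h_i$ for $i\le r$ and $f_{l(p,q)}=\Gamma(f_p,f_q)$. These are entries of $H_\kappa$.

We claim that $f_l$ depends only on $x_1,\dots,x_l$ and that $\partial_lf_l\ge c\langle x\rangle^{-N}$. This is clear for $l\le r$. For $l=l(p,q)$, induction gives

$$f_l=\sum_{p'\le p,\ q'\le q}a_{p'q'}\,\partial_{p'}f_p\,\partial_{q'}f_q .$$

Apart from the factor $a_{pq}$ in the term $(p',q')=(p,q)$, everything on the right depends only on $x_1,\dots,x_{l-1}$. Hence

$$\partial_lf_l=\frac{\partial_pf_p\ \partial_qf_q}{2d\,(1+x_l^2)},$$

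and the claim follows.

The triangular map $F=(f_1,\dots,f_d)$ is therefore injective, and $|DF(x)^{-1}|\le C\langle x\rangle^N$. Let $0<\rho\le1$. By lifting line segments that start at $F(x)$, we see that the image of the open ball of radius $\rho$ about $x$ contains the ball of radius $c\rho\langle x\rangle^{-N}$ about $F(x)$. Taking $\rho=\min(1,|x-y|)$ and using injectivity gives (13).

For the last assertion, the change $\Delta$ in $H_j$ satisfies $|\Delta|+|D\Delta|\le\eta\langle x\rangle^{-N}$ with $\eta$ small. For $|x|\le|y|$ this gives

$$|\Delta(x)-\Delta(y)|\le C\eta\langle x\rangle^{-N}\min(1,|x-y|).$$

So (13) persists, with a smaller $c$, for such pairs. It follows for the other pairs by exchanging $x$ and $y$. □

We can now state the main result.

**Theorem 5.1.** *Assume (A1)–(A3) and (R), and let the problem be fully actuated and coercive.*

*(i) For every choice of $\sigma$ and $h$, there is $c>0$ such that, for small $\varepsilon$,*

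$$\gamma_\varepsilon-\gamma_0\ge c\,\varepsilon^{2^{-\kappa}}.$$

*(ii) If $H_j$ is tame and $DH_{j-1}$ is nowhere injective, then, for small $\varepsilon$,*

$$c\,\varepsilon^{2^{-j}}\le\gamma_\varepsilon-\gamma_0\le C\,\varepsilon^{2^{-j}}.$$

*The strict sense control (14) achieves the upper bound.*

*(iii) For every $d$ and $r$, (ii) applies with $j=\kappa$ to the pair of Lemma 5.2 and to its perturbations described there. Thus the exponent in (i) is sharp.*

**Proof.** If $DH_{j-1}$ is nowhere injective, Lemma 5.1 verifies the hypothesis of Corollary 4.1. This gives the lower bound in (ii), and Theorem 3.1(i) gives the upper bound. Since $H_{\kappa-1}$ has fewer than $d$ entries, its derivative is never injective. This proves (i) and, with Lemma 5.2, (iii). □

## 6. The generic case

We return to general $m$ and $k$. The sensors $h$ form a Fréchet space in the $C_b^\infty$ topology, and the pairs $(a,h)$ form an open subset of one. A property is *generic* if it holds on a countable intersection of open dense sets. The transversality argument below is in the spirit of generic observability for deterministic systems (Aeyels, 1981).

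Regard the entries of the lists $H_j$ as formal expressions. The $h_i$ have depth $0$, and the depth of $\Gamma(S,T)$ is one more than the larger of the depths of $S$ and $T$. The value at $x$ of an expression $T$ of depth $i$ is a polynomial in the derivatives of $(a,h)$ at $x$ of order at most $i$.

Fix $x$ and $a$, and make a linear change of variables so that $a(x)=I$. Let

$$P_T\in\mathbb R^r\otimes\mathrm{Sym}^i(\mathbb R^d)$$

be the derivative of $T(x)$ with respect to $D^ih(x)$. With products taken in the symmetric algebra, the chain rule gives

$$e\cdot\nabla T=D^{i+1}h\,[e\,P_T]+(\text{terms involving derivatives of }h\text{ of order}\le i).\tag{27}$$

Consequently, if $S$ and $T$ both have depth $i$,

$$P_{\Gamma(S,T)}=(\nabla S)P_T+(\nabla T)P_S.\tag{28}$$

If $S$ has smaller depth than $T$, the second term is absent.

**Lemma 6.1.** *Fix $a$ and $x$.*

*(a) Some choice of the derivatives of $h$ at $x$ makes $DH_{\kappa+2}(x)$ injective.*

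*(b) Let $T_0=h_1$ and $T_{i+1}=\Gamma(h_1,T_i)$. As a function of the derivatives of $h$ at $x$ of orders $0,\dots,d$, the vector $\mathbf T(x)=(T_0(x),\dots,T_d(x))$ is a submersion wherever $\nabla h_1(x)\ne0$.*

**Proof.** By (28), $P_{T_i}$ is a nonzero multiple of $(\nabla h_1)^iP_{h_1}$. Since $T_i$ involves no derivative of order above $i$, the Jacobian is triangular with nonzero diagonal blocks. This proves (b).

For (a), let $\mathscr T_0=\{h_1,\dots,h_r\}$, and let $\mathscr T_{i+1}$ consist of all $\Gamma(S,T)$ with $S,T\in\mathscr T_i$. If $r=1$, we also put the expression $T_2$ into $\mathscr T_2$. Then $|\mathscr T_2|\ge r+1$, and induction gives $|\mathscr T_{i+2}|\ge n_i+1$.

Let $E_i$ be the span of the gradients at $x$ of the members of $\mathscr T_0\cup\dots\cup\mathscr T_i$, with $E_{-1}=\{0\}$. We choose $Dh,D^2h,\dots$ successively. Before choosing $D^{i+1}h$, we suppose that

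$$\{P_T:T\in\mathscr T_i\}\text{ is linearly independent and lies in }\mathbb R^r\otimes\mathrm{Sym}^i(E_{i-1}).\tag{29}$$

This holds for $i=0$.

By (29), the elements $eP_T$ are linearly independent when $e$ runs through a basis of $E_{i-1}^\perp$ and $T$ runs through $\mathscr T_i$. By (27), we can choose $D^{i+1}h$ so that the $\nabla T$, $T\in\mathscr T_i$, have any prescribed projections on $E_{i-1}^\perp$. If $|\mathscr T_i|\ge\dim E_{i-1}^\perp$, we make $E_i=\mathbb R^d$ and stop. Otherwise we make these projections linearly independent.

In the latter case, (29) holds at the next step. Indeed, by (28), a linear relation among the $P_{\Gamma(S,T)}$ reads

$$\sum_{S,T\in\mathscr T_i}c_{ST}(\nabla S)P_T=0$$

with a symmetric matrix $(c_{ST})$. The $\nabla S$ are independent modulo $E_{i-1}$, so $\sum_Tc_{ST}P_T=0$ for each $S$, and all the coefficients vanish. In the exceptional step $r=1$, $i=1$, the two new elements are $4(\nabla T_1)(\nabla h_1)$ and $2(\nabla h_1)^2$, which are again independent.

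Since $|\mathscr T_{\kappa+2}|>d$, the procedure stops at some $i\le\kappa+2$. □

**Lemma 6.2.** *Let either the pair $(a,h)$ vary, or $h$ alone with $a$ fixed. Suppose that, for each $x$, some choice of the derivatives at $x$ of the varying data makes $DH_j(x)$ injective. Then, generically, almost every point is $j$-regular.*

**Proof.** Let $D_n$ be the closed ball of radius $n$ about $0$. Let $\mathscr O_n$ be the set of data for which there is a compact $K\subset D_n$ such that:

- $\mathrm{Leb}(D_n\setminus K)<1/n$;
- $DH_j$ is injective on $K$;
- $H_J(x)\ne H_J(y)$ for $x\in K$ and $y\in D_n\setminus\{x\}$.

Take data in $\bigcap_n\mathscr O_n$ and fix $n'$. The points of $D_{n'}$ at which $DH_j$ is not injective, or whose value of $H_J$ is taken elsewhere in $D_{n'}$, have measure less than $1/n$ for every $n\ge n'$. Hence almost every point is $j$-regular. It remains to show that $\mathscr O_n$ is open and dense.

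If $DH_j$ is injective on a compact set $K$, Taylor's formula gives $\rho>0$ such that, for all sufficiently close data, $DH_j$ remains injective on $K$ and

$$H_j(x)\ne H_j(y)\quad\text{for }x\in K,\ 0<|x-y|\le\rho.\tag{30}$$

The pairs in $K\times D_n$ at distance at least $\rho$ form a compact set. Hence $\mathscr O_n$ is open.

For density, first add $\chi p$ to the varying data, where $\chi$ is a cutoff equal to $1$ near $D_n$ and $p$ has polynomial entries of degree at most $j+1$. For each $x\in D_n$, the sum of the squared $d\times d$ minors of $DH_j(x)$ is a nonzero polynomial in the coefficients of $p$. By Fubini's theorem, there are arbitrarily small $p$ for which $DH_j$ is injective almost everywhere in $D_n$. Fix one. Choose $K$ with the first two properties above, and $\rho$ as in (30).

Cover $K$ by finitely many open balls of radius $\rho/4$. Let $\chi_l$ be a cutoff equal to $1$ on the $l$th ball and supported in the concentric ball of radius $\rho/2$. Add $\sum_l\chi_lp_l$ to $h$, where the $p_l$ are small polynomials of degree at most $d$.

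Fix a point $x$ of $K$ in the $l$th ball, and fix all the polynomials except $p_l$. The set

$$\{\mathbf T(y):|y-x|>\rho\}\subset\mathbb R^{d+1}$$

does not depend on $p_l$. It is a null set, being a smooth image of part of $\mathbb R^d$. By Lemma 6.1(b), the map $p_l\mapsto\mathbf T(x)$ is a submersion almost everywhere. So $\mathbf T(x)$ avoids this set for almost every $p_l$.

By Fubini's theorem and (30), there are arbitrarily small perturbations for which almost every point of $K$ is $j$-regular. Passing to a slightly smaller compact set shows that these data belong to $\mathscr O_n$. □

**Theorem 6.1.** *Assume (A1)–(A3).*

*(i) For every $\sigma$ and $h$, there is $c>0$ such that*

$$P\big(|\tilde X-X(t)|>c\,\varepsilon^{2^{-\kappa-1}}\big)\ge c$$

*for all small $\varepsilon$, all $t\ge1$, all wide sense admissible controls and all $\mathscr Y_t$-measurable estimators $\tilde X$.*

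*(ii) For a generic pair $(a,h)$, this order is attained in probability: (15) holds with $j=\kappa$.*

*(iii) For every fixed $a$ and generic $h$, (15) holds with $j=\kappa+2$.*

*In cases (ii) and (iii), $\gamma_\varepsilon\to\gamma_0$ as $\varepsilon\to0$. In particular, this is so for a single generic sensor in any dimension.*

**Proof.** For (i), take $j=\kappa$ and any point of constant rank. Since $H_{\kappa-1}$ has fewer than $d$ entries, some coordinate function $g(x)=x_i$ satisfies the hypothesis of Theorem 4.1. Apply (26).

Lemma 5.2 verifies the hypothesis of Lemma 6.2 for pairs, with $j=\kappa$. Lemma 6.1(a) verifies it for fixed $a$, with $j=\kappa+2$. The remaining claims follow from Theorem 3.1(ii), since $\gamma_\varepsilon\ge\gamma_0$ by (6). □

We close with three limitations. First, we have determined orders but not leading constants. Second, (15) does not give the order of the excess cost for a generic model, because neighbourhoods of the singular points of $H_\kappa$ may dominate the mean square error. Third, we do not know whether $\kappa+2$ can be replaced by $\kappa$ in (iii). For constant $a$, this last question is related to a freeness conjecture of McLachlan and Murua (2019).
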